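# A Short Proof of Local Exponential Stability for Concurrent Learning-Based Control of Quadrotors under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this letter, we give a short proof of the stability theorem of Thapa and Bai for a quadrotor that learns its mass, inertia, and planar center of mass (CoM) offset by integral concurrent learning (ICL). For a smooth nonsingular reference and exact, finitely exciting data, we show that small initial errors decay exponentially and all signals stay bounded, for every choice of positive gains. We bound the estimation, attitude, and position errors one after another, with no Lyapunov function for the tracking errors. No further hypothesis is needed when the desired angular velocity and acceleration are computed from the estimated model. When they are exact time derivatives, the result holds for solutions along which they are uniformly bounded, a property that the original proof uses tacitly. An example shows that this bound cannot be dropped.

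## I. INTRODUCTION

Quadrotors that carry a payload seldom have an accurately known mass, inertia, or CoM. Thapa and Bai [1] identify all three in flight by coupling the geometric controller of Lee, Leok, and McClamroch [2] with ICL [3]. Their main result [1, Th. 1] is boundedness and local exponential stability under finite excitation. Its proof combines four Lyapunov functions through two cross-term weights, a Schur complement condition on the gains, and a further weight on the estimator. It also imports the tracking estimates of [2] and known bounds on the least-squares gains.

Several related analyses are available. For known parameters, Lee et al. [2, Props. 1 and 4] already treat the attitude before the position. Serry, Chang, and Liu [4] obtain local exponential stability for all positive gains, using the Lyapunov functions of [2] and a nonlinear differential inequality. Recently, Lopez [5] has given a cascade proof for a different attitude law, based on sliding variables, and has pointed out that exact desired rates require acceleration and jerk feedback. These results do not include parameter estimation. Ali et al. [6] study ICL for fully actuated multirotors with a composite Lyapunov function and gain conditions. We know of no other proof of [1, Th. 1].

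Our contribution is a self-contained proof built on the triangular structure of the closed loop. The estimation error decays by itself. The attitude error is a damped linear oscillator forced by the estimation error, up to a quadratic remainder. The error of the *true* CoM is another such oscillator, forced by the other two errors. One variation-of-constants estimate, used twice, therefore replaces the whole Lyapunov analysis of the tracking errors. This is the classical method for stability by linearization [7, Ch. 13]. For the estimators we keep the standard least-squares quadratic form [8], which [1] uses for the offset and inertia.

Like [1], we need exact, finitely exciting data and a reference for which the controller is defined. The desired rates in [1] can be read in two ways, and the proof covers both: (i) rates computed from the estimated model, whose boundedness we prove, and (ii) exact derivatives, whose boundedness is a hypothesis that cannot be omitted. The proof needs no gain condition and gives an explicit decay rate.

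Sections II and III recall the model and the algorithm of [1]. Section IV proves the theorem. Section V gives the example for exact rates, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Kinematics and Dynamics

The inertial axes are $e_1,e_2,e_3$, with gravity along $e_3$. The vehicle has attitude $R\in SO(3)$, body axes $b_j=Re_j$, and body angular velocity $\Omega$. Its geometric center has position $x_o$ and velocity $v_o$. We write $a^\times b=a\times b$, and $\|\cdot\|$ is the Euclidean or induced norm. For a constant offset $r_m=[r_1,r_2,0]^T$, the CoM satisfies

$$x_m=x_o+Rr_m,\qquad v_m=\dot x_m=v_o+R\Omega^\times r_m,\qquad \dot R=R\Omega^\times. \tag{1}$$

With mass $m>0$, inertia $J_m=\operatorname{diag}(J_{11},J_{22},J_{33})>0$, thrust $f$, and moment $M$,

$$m\dot v_m=mge_3-fb_3, \tag{2}$$

$$J_m\dot\Omega+\Omega\times J_m\Omega=M+r_m\times fe_3. \tag{3}$$

### B. Parameters and Estimation Errors

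The unknowns are $\theta_t=m$ and $\theta_r=[r_1,r_2,J_{11},J_{22},J_{33}]^T$, and $\theta=(\theta_r,\theta_t)$. A hat marks an estimate and a tilde its error, so that $\tilde\theta=\theta-\hat\theta$, and likewise for $\tilde m$, $\tilde J_m$, and $\tilde r=r_m-\hat r$.

### C. Tracking Errors

The reference consists of a position $x_d(t)$ and a unit heading $b_{1d}(t)$. Set $a_d=\ddot x_d-ge_3$. The controller uses the errors of the estimated CoM,

$$e_x=x_o+R\hat r-x_d,\qquad e_v=v_o+R\Omega^\times\hat r-\dot x_d. \tag{4}$$

By (1), the error $p=x_m-x_d$ of the true CoM satisfies

$$p=e_x+R\tilde r,\qquad \dot p=e_v+R\Omega^\times\tilde r. \tag{5}$$

Given a desired attitude $R_d$ and angular velocity $\Omega_d$, let $Q=R_d^TR$ and

$$\Psi=\tfrac12\operatorname{tr}(I-Q),\qquad e_R^\times=\tfrac12(Q-Q^T),\qquad e_\Omega=\Omega-Q^T\Omega_d. \tag{6}$$

The objective is to drive $z=(e_x,e_v,e_R,e_\Omega,\tilde\theta)$ to zero with bounded signals.

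## III. CONTROL DESIGN

The laws in this section are those of [1]. All scalar gains are arbitrary positive constants.

### A. Position Controller

The desired force, the thrust, and the desired attitude are

$$F_d=-k_xe_x-k_ve_v+\hat m a_d,\qquad f=-F_d^Tb_3, \tag{7}$$

$$b_{3d}=-\frac{F_d}{\|F_d\|},\qquad b_{2d}=\frac{b_{3d}\times b_{1d}}{\|b_{3d}\times b_{1d}\|},\qquad R_d=[\,b_{2d}\times b_{3d},\ b_{2d},\ b_{3d}\,]. \tag{8}$$

### B. Attitude Controller

Let $A_d$ be the desired angular acceleration, written $\dot\Omega_d$ in [1]. The moment is

$$
\begin{aligned}
M&=-k_Re_R-k_\Omega e_\Omega+\hat J_mu+\Omega\times\hat J_m\Omega-\hat r\times fe_3,\\
u&=Q^TA_d-\Omega^\times Q^T\Omega_d .
\end{aligned}\tag{9}
$$

Thapa and Bai refer to [2] for the computation of $\Omega_d$ and $A_d$, and their analysis treats both as exact derivatives. Computed and exact rates agree for known parameters. Otherwise they can differ, because $\dot e_v$ involves $m$, $r_m$, and $\dot\Omega$. We cover both readings.

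*a) Computed rates:* Let $D$ denote differentiation along the estimated model. It obeys the chain rule, acts as $\mathrm d/\mathrm dt$ on the reference signals, and satisfies

$$De_x=e_v,\qquad De_v=-a_d-fb_3/\hat m,\qquad D\hat m=0,\qquad DR=R\Omega^\times. \tag{10}$$

The rates are

$$\Omega_d^\times=R_d^T\,DR_d,\qquad A_d=D\Omega_d. \tag{11}$$

They need no accelerometer or numerical differentiation, as [1] intends. Wherever $\hat m>0$ and $F_d\times b_{1d}\ne0$, both $R_d$ and $\Omega_d$ are smooth functions of $(e_x,e_v,\hat m,R,a_d,\dot a_d,b_{1d},\dot b_{1d})$. There, $A_d$ is a smooth function of these arguments and $(\Omega,\ddot a_d,\ddot b_{1d})$.

*b) Exact rates:* Here $\Omega_d^\times=R_d^T\dot R_d$ and $A_d=\dot\Omega_d$, so (9) is an implicit equation. A solution is a trajectory along which the state, $R_d$, and $\Omega_d$ are locally absolutely continuous and all equations hold almost everywhere.

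### C. Inertial Parameter Estimation

Fix $\tau>0$. Let $\int$ denote integration over $[t-\tau,t]$, and let $[y]=y(t)-y(t-\tau)$. Define

$$P_t=-\textstyle\int fb_3,\qquad G_t=[v_o]-g\tau e_3,\qquad P_r=\int M, \tag{12}$$

and let $G_r\in\mathbb R^{3\times5}$ be the matrix of the linear map

$$\theta_r\mapsto J_m[\Omega]+\textstyle\int(\Omega\times J_m\Omega-r_m\times fe_3).$$

Then $P_r=G_r\theta_r$ on every window, and $P_t=G_t\theta_t$ on hover windows.

For $i\in\{t,r\}$, a history stack holds at most $N_i$ pairs $(P_{k,i},G_{k,i})$ from past windows. It starts empty or with fixed prerecorded data, and its update times do not accumulate. With $\mathscr G_i=\sum_kG_{k,i}^TG_{k,i}$ and $\Gamma_i(0)>0$, the update laws are

$$\dot{\hat\theta}_i=k_i\Gamma_i\sum_kG_{k,i}^T\big(P_{k,i}-G_{k,i}\hat\theta_i\big), \tag{13}$$

$$\dot\Gamma_i=\beta_i\Gamma_i-k_i\Gamma_i\Phi_i\Gamma_i,\qquad \Phi_i=\frac{\mathscr G_i}{1+\alpha_i\|\mathscr G_i\|}. \tag{14}$$

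## IV. STABILITY ANALYSIS

Let $\Delta_1=R_d^T\dot R_d-\Omega_d^\times$ and $\Delta_2=\dot\Omega_d-A_d$. Both vanish for exact rates. When the stored pairs satisfy $P_{k,i}=G_{k,i}\theta_i$, direct substitution (see the Appendix) gives

$$m\ddot p=-k_xe_x-k_ve_v-\tilde ma_d+(b_3b_3^T-b_{3d}b_{3d}^T)F_d, \tag{15}$$

$$\dot Q=Qe_\Omega^\times-\Delta_1Q, \tag{16}$$

$$
\begin{aligned}
J_m\dot e_\Omega={}&-k_Re_R-k_\Omega e_\Omega-\tilde J_mu-\Omega\times\tilde J_m\Omega+\tilde r\times fe_3\\
&-J_mQ^T(\Delta_1\Omega_d+\Delta_2),
\end{aligned}\tag{17}
$$

$$\dot{\tilde\theta}_i=-k_i\Gamma_i\mathscr G_i\tilde\theta_i. \tag{18}$$

The desired equilibrium $\mathcal E^*$ is $z=0$ with $R=R_d$. We study it under two assumptions.

**Assumption 1:** The stored pairs satisfy $P_{k,i}=G_{k,i}\theta_i$. There are constants $T^*,\underline c>0$ such that $\mathscr G_i(t)\ge\underline cI$ for both stacks at every $t\ge T^*$ at which the solution is defined.

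**Assumption 2:** The heading $b_{1d}$ is $C^2$ with bounded derivatives, and $\|a_d\times b_{1d}\|\ge\sigma$ for a constant $\sigma>0$.

Assumption 1 is the finite excitation condition of [1], together with the exact data that underlie [1, Eq. (45)]. Assumption 2 makes precise that the heading is smooth and the controller is defined near $\mathcal E^*$. If no such $\sigma$ exists, an arbitrarily small $e_x$ gives $F_d\times b_{1d}=0$ at some time, and (8) fails.

Let $\lambda^*$ be the least of $\beta_t/2$, $\beta_r/2$, and the numbers $-\operatorname{Re}s$, where $s$ ranges over the roots of

$$ms^2+k_vs+k_x\qquad\text{and}\qquad J_{jj}s^2+k_\Omega s+k_R,\quad j=1,2,3.$$

These quadratics have positive coefficients, so $\lambda^*>0$.

**Theorem 1:** Suppose that $x_d\in C^4$ has bounded derivatives of orders one to four, that Assumptions 1 and 2 hold, and that $0<\lambda<\lambda^*$. Apply (7)–(9), (13), and (14) with any positive gains and with either

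- (a) computed rates, or
- (b) exact rates that satisfy $\|\Omega_d\|+\|A_d\|\le B$ whenever $\|z\|\le\rho_0$, for fixed $B,\rho_0>0$.

Then there are $\delta,K>0$ such that every solution with $\Psi(0)<1$ and $\|z(0)\|\le\delta$ satisfies

$$\|z(t)\|\le Ke^{-\lambda(t-t_0)}\|z(t_0)\|,\qquad 0\le t_0\le t, \tag{19}$$

throughout its interval of existence. In case (a), this interval is $[0,\infty)$. The signals $p$, $v_o$, $\Omega$, $\dot\Omega$, $\Omega_d$, $A_d$, $f$, $M$, $\hat\theta$, $\dot{\hat\theta}$, $\mathscr G_i$, and $\Gamma_i^{\pm1}$ are bounded. In particular, $\mathcal E^*$ is locally exponentially stable.

*Proof:* Let $\rho\in(0,1)$ be small, with $\rho\le\rho_0$ in case (b). Consider any interval $[0,T]$ on which the solution exists and $\|z\|\le\rho$. Fix $t_0\in[0,T]$ and set

$$|y|_\lambda=\sup_{t_0\le t\le T}e^{\lambda(t-t_0)}\|y(t)\|.$$

We write $O(y)$ for a term of norm at most $c\|y\|$, and $a\lesssim b$ for $a\le cb$. These constants, and all bounds below, depend only on $\lambda$ and the fixed data of the problem. They do not depend on the solution, $t_0$, $T$, or $\rho$ once $\rho$ is small.

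We use one linear estimate. If all eigenvalues of a constant matrix $L$ have real part below $-\lambda$, then $\|e^{Lt}\|\lesssim e^{-\lambda't}$ for some $\lambda'>\lambda$. Variation of constants and $\int_0^\infty e^{-(\lambda'-\lambda)s}\,\mathrm ds<\infty$ then give

$$\dot y=Ly+d\quad\Longrightarrow\quad |y|_\lambda\lesssim\|y(t_0)\|+|d|_\lambda. \tag{20}$$

*Bounded signals:* Let $\phi\in[0,\pi]$ be the rotation angle of $Q$, so that $\Psi=1-\cos\phi$ and $\|e_R\|=\sin\phi<1$. Since $\phi(0)<\pi/2$, continuity keeps $\phi<\pi/2$. Hence

$$\|R-R_d\|=\|Q-I\|=2\sin(\phi/2)\le\sqrt2\,\|e_R\|. \tag{21}$$

By (7), $F_d=ma_d+O(\rho)$. Thus $F_d$ and $f$ are bounded, and for small $\rho$ we have $\hat m\ge m/2$ and $\|F_d\times b_{1d}\|\ge m\sigma/2$.

In case (a), the arguments of $\Omega_d$ therefore lie in a fixed compact subset of its domain. This bounds $\Omega_d$, then $\Omega=e_\Omega+Q^T\Omega_d$, and then $A_d$. In case (b), these three bounds follow from the hypothesis. In both cases, (9), (3), and (4) now bound $u$, $M$, $\dot\Omega$, and $v_o$. The regressors are then bounded, and so $\|\mathscr G_i\|\le\bar c$ for a constant $\bar c$.

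*Parameter estimation:* By (14), $H_i=\Gamma_i^{-1}$ satisfies $\dot H_i=-\beta_iH_i+k_i\Phi_i$, that is,

$$H_i(t)=e^{-\beta_it}H_i(0)+k_i\int_0^te^{-\beta_i(t-s)}\Phi_i(s)\,\mathrm ds. \tag{22}$$

Since $0\le\Phi_i\le I/\alpha_i$, the matrix $H_i$ is bounded. It is also uniformly positive definite. For $t\le T^*+1$, this follows from the first term of (22). For larger $t$, it follows from the integral over $[t-1,t]$, where $\Phi_i\ge\underline cI/(1+\alpha_i\bar c)$.

Let $V_i=\tilde\theta_i^TH_i\tilde\theta_i$. By (18) and $\Phi_i\le\mathscr G_i$,

$$\dot V_i=-\beta_iV_i-k_i\tilde\theta_i^T(2\mathscr G_i-\Phi_i)\tilde\theta_i\le-\beta_iV_i.$$

As $\lambda<\beta_i/2$ and $\Gamma_i\mathscr G_i$ is bounded, we obtain

$$|\tilde\theta|_\lambda\lesssim\|z(t_0)\|,\qquad \dot{\tilde\theta}=O(\tilde\theta). \tag{23}$$

*Desired rates:* We claim that

$$\Delta_1=O(\tilde\theta),\qquad \Delta_2=O(\tilde\theta). \tag{24}$$

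Only case (a) needs an argument. By (2), (5), and (10),

$$\dot e_x-De_x=-R\dot{\tilde r},\qquad \dot e_v-De_v=\frac{\tilde m}{m\hat m}fb_3-\frac{\mathrm d}{\mathrm dt}\big(R\Omega^\times\tilde r\big),\qquad \dot{\hat m}-D\hat m=-\dot{\tilde m}.$$

All three are $O(\tilde\theta)$, by (23) and the bounds on $f$, $\Omega$, and $\dot\Omega$. On the other arguments of $R_d$ and $\Omega_d$, the operators $D$ and $\mathrm d/\mathrm dt$ agree. The partial derivatives of $R_d$ and $\Omega_d$ are bounded on the compact set above, so the chain rule gives (24).

*Rotational dynamics:* Write $Qe_\Omega^\times=e_\Omega^\times+(Q-I)e_\Omega^\times$ in (16) and take the skew-symmetric part. Together with (17), (21), and (24), this yields

$$\dot e_R=e_\Omega+O(\rho e_\Omega)+O(\tilde\theta),\qquad J_m\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+O(\tilde\theta).$$

The linear part consists of three oscillators with characteristic polynomials $J_{jj}s^2+k_\Omega s+k_R$. By (20) and (23),

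$$|(e_R,e_\Omega)|_\lambda\lesssim\|z(t_0)\|+\rho\,|e_\Omega|_\lambda.$$

We fix $\rho$ so small that the last term is absorbed by the left side, which is finite. Then

$$|(e_R,e_\Omega)|_\lambda\lesssim\|z(t_0)\|. \tag{25}$$

*Translational dynamics:* By (5), $(p,\dot p)=(e_x,e_v)+O(\tilde\theta)$. By (21), the last term of (15) is $O(e_R)$. Therefore

$$m\ddot p+k_v\dot p+k_xp=O(\tilde\theta)+O(e_R).$$

Applying (20) again, with (23) and (25), we find

$$|(e_x,e_v)|_\lambda\lesssim|(p,\dot p)|_\lambda+|\tilde\theta|_\lambda\lesssim\|z(t_0)\|. \tag{26}$$

*Combined system:* Estimates (23), (25), and (26) give (19) on $[0,T]$, with $K\ge1$ independent of $T$. Set $\delta=\rho/(2K)$. If $\|z\|$ first reached $\rho$ at a time $T$, then (19) with $t_0=0$ would give $\|z(T)\|\le\rho/2$, a contradiction. Hence all the bounds above hold for as long as the solution exists.

In case (a), the closed loop between stack updates is an ordinary differential equation, continuous in time and smooth in the state. On bounded time intervals, the solution stays in a compact subset of the domain of this equation. It therefore exists on $[0,\infty)$. ∎

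**Remark 1:** Case (b) is the setting of the proof in [1]. The constants $b_x$ and $b_R$ in [1, Eqs. (62), (66)] rest on uniform bounds for $\Omega$, $\dot\Omega$, $\Omega_d$, and $\dot\Omega_d$, which are not derived there. Case (a) proves these bounds for computed rates. For exact rates they do not follow from small errors, and the conclusion is false without them, as Section V shows.

## V. AN EXAMPLE WITH EXACT RATES

The proof of Theorem 1 does not use this section. With exact rates, $R_d$ depends on $\Omega$ through the term $R\Omega^\times\tilde r$ in (5). This can create a fast unstable mode, much as a small coupling does in the planar aircraft model of [9].

**Proposition 1:** Take any positive gains, a diagonal $\Gamma_r(0)>0$, and the hover reference $x_d\equiv0$, $b_{1d}\equiv e_1$. There are prerecorded stacks satisfying Assumption 1 with the following property. For every small $\varepsilon>0$, some solution with exact rates has $\Psi(0)<1$ and $\|z(0)\|=O(\varepsilon)$, yet reaches $\|e_v\|\ge1$ before time $\varepsilon$.

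*Proof:* Use fixed stacks of exact data with $\mathscr G_t>0$ and $\mathscr G_r>0$ diagonal. A hover window gives $\mathscr G_t$. The same window and one thrust-free spin-up about each body axis give $\mathscr G_r$. Start with $\tilde m=0$, $\tilde J_m=0$, and $\tilde r=\varepsilon e_1$. By (14) and (18), $\tilde m$ and $\tilde J_m$ remain zero and $\tilde r=h(t)e_1$, where $h=\varepsilon+O(\varepsilon^2)$ and $\dot h=O(\varepsilon)$ on $[0,\varepsilon]$. (Initially empty stacks give $h\equiv\varepsilon$ for $\varepsilon<\tau$, and the same escape occurs.)

*Planar motion:* We seek a solution with $p\perp e_2$, $R=\exp(\vartheta e_2^\times)$, and $Q=\exp(\eta e_2^\times)$. Put $\omega=h\dot\vartheta$ and $w=k_xp+k_v\dot p+mge_3$. By (5) and (7),

$$e_x=p-hb_1,\qquad e_v=\dot p+\omega b_3,\qquad -F_d=w-k_xhb_1+k_v\omega b_3.$$

Consider the system

$$m\ddot p=mge_3-fb_3,\qquad k_vh\dot\vartheta=f-w^Tb_3, \tag{27}$$

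$$J_{22}\ddot\eta=-k_R\sin\eta-k_\Omega\dot\eta-hf, \tag{28}$$

in which $f$ is defined by

$$f\tan\eta=k_xh-w^Tb_1. \tag{29}$$

For $0<\eta<\pi/2$, this is a smooth ordinary differential equation. Along its solutions, $-F_d=f(b_3-b_1\tan\eta)$, so the thrust law (7) holds. While $f>0$ and $|\vartheta-\eta|<\pi/2$, formula (8) gives $R_d=\exp((\vartheta-\eta)e_2^\times)$. Then $e_R=e_2\sin\eta$ and $e_\Omega=\dot\eta e_2$, and (3) with (9) reduces to (28). We thus have a closed-loop solution with exact rates.

At $t=0$, choose

$$p=\dot p=0,\qquad \vartheta=\dot\eta=0,\qquad \tan\eta=\frac{k_x\varepsilon}{mg+k_v\varepsilon^{3/2}}.$$

Then $\omega(0)=\varepsilon^{3/2}$, $\Omega(0)=\sqrt\varepsilon\,e_2$, $\Psi(0)<1$, and $\|z(0)\|=O(\varepsilon)$.

*Escape:* Consider the solution while $t\le\varepsilon$ and $0\le\omega\le2$. Since $f=w^Tb_3+k_v\omega$, Grönwall's inequality in (27) and (28) gives $p,\dot p,\eta,\dot\eta=O(\varepsilon)$ and $f,\dot w=O(1)$. Hence

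$$\tan\eta=\frac{k_x\varepsilon}{mg}+O(\varepsilon^2),\qquad w=mge_3+O(\varepsilon).$$

By (29), $w^Tb_1=O(\varepsilon)$. As $e_3^Tb_1=-\sin\vartheta$, continuity gives $\vartheta=O(\varepsilon)$, so $w^Tb_3=mg+O(\varepsilon)$ and $f>0$. The solution therefore persists and meets the conditions above. Also, $\dot w^Tb_1=k_x\dot p^Tb_1-k_vg\sin\vartheta=O(\varepsilon)$.

Differentiate (29) and $k_v\omega=f-w^Tb_3$, using $\dot b_1=-\dot\vartheta b_3$ and $\dot b_3=\dot\vartheta b_1$:

$$\dot f\tan\eta=\big(mg+O(\varepsilon)\big)\dot\vartheta+O(\varepsilon),\qquad k_v\dot\omega=\dot f+O(\varepsilon)\dot\vartheta+O(1).$$

Because $\dot\vartheta=\omega/h\ge0$, we get $\dot\omega\ge c_1\omega/\varepsilon^2-c_2$, with $c_1,c_2>0$ independent of $\varepsilon$. For small $\varepsilon$, it follows that

$$\omega(t)\ge\tfrac12\varepsilon^{3/2}e^{c_1t/\varepsilon^2}.$$

Thus $\omega$ stays positive and reaches $2$ before time $\varepsilon$. At that instant, $\|e_v\|\ge2-O(\varepsilon)\ge1$. ∎

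## VI. CONCLUSION

In this letter, we derived the stability theorem of Thapa and Bai from one least-squares identity and two uses of a linear estimate. For a smooth nonsingular reference and exact, finitely exciting data, local exponential stability holds for all positive gains and at every rate below $\lambda^*$. Rates computed from the estimated model need no additional hypothesis. Exact rates need the uniform bound that the original proof uses tacitly. Inexact data, such as mass windows recorded while the vehicle rotates, are not covered here or in [1].

## APPENDIX: DERIVATION OF THE CLOSED-LOOP ERROR DYNAMICS

*Translational dynamics.* By (2) and (7), $m\ddot p=-ma_d+b_3b_3^TF_d$. Add and subtract $F_d=b_{3d}b_{3d}^TF_d$. Since $F_d-ma_d=-k_xe_x-k_ve_v-\tilde ma_d$, this gives (15).

*Rotational dynamics.* The matrix $R_d^T\dot R_d=\Omega_d^\times+\Delta_1$ is skew-symmetric, so

$$\dot Q=Q\Omega^\times-(\Omega_d^\times+\Delta_1)Q.$$

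The identity $\Omega_d^\times Q=Q(Q^T\Omega_d)^\times$ turns this into (16). Transposing the same formula and using $\Omega_d^\times\Omega_d=0$ gives $\dot Q^T\Omega_d=-\Omega^\times Q^T\Omega_d+Q^T\Delta_1\Omega_d$. Hence

$$\dot e_\Omega=\dot\Omega-u-Q^T(\Delta_1\Omega_d+\Delta_2).$$

By (3) and (9),

$$J_m\dot\Omega=-k_Re_R-k_\Omega e_\Omega+\hat J_mu-\Omega\times\tilde J_m\Omega+\tilde r\times fe_3.$$

The last two equations give (17).

*Estimators.* Substituting $P_{k,i}=G_{k,i}\theta_i$ into (13) gives (18).
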